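# The Round Complexity of Dynamic Range in 1-bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much feedback is needed to recover the support of a $d$-sparse vector in $\mathbb R^D$ with dynamic range $K$ from noisy 1-bit measurements with bounded sensing vectors. We give an algorithm that uses $O((d+\mathrm{SNR}^{-1})\log D)$ measurements in only $O(\log\log\min\{K,d\})$ rounds. When $\mathrm{SNR}$ is of order $1/d$, a passive scheme needs a factor $\Omega(\min\{K,d\})$ more measurements, and our number of rounds is optimal. More generally, under a mild condition on $D$, we find the optimal number of rounds up to a constant factor for every SNR and every larger measurement budget.**

## I. Introduction

In 1-bit compressed sensing [2], large entries of a signal can hide small ones, because they alone decide the sign of almost every measurement that touches them. Gupta, Nowak and Recht [1] quantified this effect for support recovery in Gaussian noise. Their passive algorithm takes $O((K^2d+\mathrm{SNR}^{-1})\log D)$ measurements, where $K$ is the dynamic range. Their adaptive algorithm takes $O(d(1+\mathrm{SNR}^{-1})\log D)$ measurements for any $K$, in about $d\log D$ sequential steps. They suggested that adaptation might be necessary to remove the dependence on $K$, and left the matter open.

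Later work settled the cases in which masking is harmless. At constant SNR, the sparse passive designs of Haupt and Baraniuk [3] need only $O(d\log D)$ measurements. For binary signals, Mazumdar and Sangwan [4] showed that $(d+\mathrm{SNR}^{-1})\log D$ is the correct order. Without noise, support recovery is studied in [6], [8], and the role of dynamic range in [7]. Aksoylar and Saligrama [5] asked whether adaptivity helps at low SNR, and argued that it should not help when sensing vectors are restricted only entry by entry.

In this paper we show that adaptivity helps by a factor as large as $d$ when the entries are bounded, and we determine how many rounds are needed to obtain this gain. Removing the large entries one scale at a time would take about $\log K$ rounds. The correct number is doubly logarithmic. The algorithm uses two rounds of bounded measurements to imitate sparse sensing vectors of much larger amplitude. The lower bound shows that, for any batch of bounded sensing vectors, those that land near the quantizer threshold form an approximately low-rank matrix.

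Tradeoffs between rounds and measurements are known for unquantized sparse recovery [9], [10], where the gain is a logarithmic factor. We know of no earlier such tradeoff for the problem of [1].

## II. Main Results

A signal $\alpha\in\mathbb R^D$ is *admissible* if it has at most $d$ nonzero entries, each with magnitude in $[\mu,K\mu]$. We assume $D\ge\max\{d,4\}$, allow $K=\infty$, and write
$$\mathrm{SNR}=\mu^2,\qquad \kappa=\min\{K,d\}.$$
These parameters are known. A measurement has the form
$$y(\mathbf x)=\operatorname{sgn}(\langle\alpha,\mathbf x\rangle+n),\qquad \mathbf x\in[-1,1]^D,\tag{1}$$
with fresh noise $n\sim N(0,1)$. The bound on $\mathbf x$ expresses the convention of [1] that the energy of unprobed coordinates is not moved to probed ones. By rescaling, our lower bounds also cover the Gaussian probes of [1], with SNR multiplied by a logarithmic factor.

An *$r$-round scheme* measures in $r$ batches, each chosen from the earlier outcomes and private randomness. A passive scheme has $r=1$. Let $r^*(m)$ be the least $r$ for which some $r$-round scheme, using at most $m$ measurements in total, recovers the support of each admissible signal with probability at least $2/3$.

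Any scheme needs $\Omega(d\log(D/d)+\mathrm{SNR}^{-1}\log D)$ measurements. The first term follows by counting. The second follows from Fano's inequality, since one measurement of a signal $\mu e_j$ reveals at most $\mu^2/2$ nats about $j$. For $D\ge d^2$, our main theorem therefore covers all budgets down to a constant times the minimum.

Below, $c$ and $C$ denote positive absolute constants, and $\log_+x=\log\max\{1,x\}$.

**Theorem 1.** *Let $m\ge C(d+\mathrm{SNR}^{-1})\log D$ and put*
$$\Gamma=\max\Big\{\frac{m}{d\log D},\ d\cdot\mathrm{SNR}\Big\}.$$
*If $\log\log D\le\sqrt{\log\kappa}$, then*
$$r^*(m)=\Theta\Big(1+\log_+\frac{\log\kappa}{\log\Gamma}\Big).\tag{2}$$
*The upper bound holds without the condition on $D$.*

The two halves of (2) come from the following results, proved in Sections IV and V.

**Theorem 2.** *Let $T\ge\max\{2,(d\cdot\mathrm{SNR})^{-1}\}$ and $0<\delta<1/2$. A polynomial-time scheme recovers the support with probability at least $1-\delta$ from $O(Td\log(D/\delta))$ measurements in*
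$$O\Big(1+\log_+\frac{\log\kappa}{\log\max\{T,\ d\cdot\mathrm{SNR}\}}\Big)\quad\text{rounds.}$$

**Theorem 3.** *Let $r\ge1$ and $G\ge\max\{C,\ \log d,\ d\cdot\mathrm{SNR},\ (d\cdot\mathrm{SNR})^{-1}\}$. If $G^{4\cdot100^r}\le\kappa$, then every $r$-round scheme with at most $Gd$ measurements has success probability at most $8/G$ on some admissible signal.*

*Proof of Theorem 1:* For the upper bound, apply Theorem 2 with $\delta=1/3$ and $T$ a small constant multiple of $m/(d\log D)$. For the lower bound, let $x=\log\kappa/\log\Gamma$. Since $r^*\ge1$, we may assume that $x$ is large. Theorem 3 with $G=\Gamma\log D$ gives
$$4\cdot100^{r^*}>\frac{\log\kappa}{\log\Gamma+\sqrt{\log\kappa}}\ge\frac{\sqrt x}{2}.\qquad∎$$

For a single round we prove a sharper bound in Section III.

**Theorem 4.** *If $\mathrm{SNR}\le1$ and $K\ge2$, every passive scheme with success probability at least $2/3$ needs*
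$$m\ge c\,\min\Big\{\frac d{\mathrm{SNR}},\ K\sqrt{\frac d{\mathrm{SNR}}}\Big\}\log D.$$

Together with Lemma 1(a) below and the counting bound, this shows that the passive sample complexity for $K=\infty$ and $D\ge d^2$ is $\Theta(d(1+\mathrm{SNR}^{-1})\log D)$.

For example, take $\mathrm{SNR}=1/d$, $K\ge d$ and $D=d^2$.

- One round requires $\Theta(d^2\log d)$ measurements.
- Every fixed number $r$ of rounds requires $d^{1+\epsilon_r}$ measurements for large $d$, where $\epsilon_r>0$.
- The optimal order $d\log d$ is reached with $\Theta(\log\log d)$ rounds, and with no fewer.

## III. Passive algorithms

We begin with two versions of the correlation test of [1], which we later use as subroutines. The sparse version is a variant of the method of [3].

We write $\alpha_S$ for the restriction of $\alpha$ to $S$, and $\|\cdot\|$ for the Euclidean or operator norm. Let $L=\lceil C\log(D/\delta)\rceil$. A probability is *negligible* if it can be made smaller than any fixed power of $\delta/D$ by increasing the constant in $L$.

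**Lemma 1.** *Let $S\subset\{1,\dots,D\}$ and $0<b\le1$. In one round, and except with negligible probability, we can find a subset of $\operatorname{supp}\alpha_S$ that contains every $j\in S$ with $|\alpha_j|\ge b$. This takes*

*(a) $O(db^{-2}L)$ measurements, or*

*(b) $O(u^2b^{-2}L)$ measurements, given a bound $u\ge\max\{1,\|\alpha_S\|\}$.*

*Proof:* Set $x_j=0$ outside $S$. Independently for $j\in S$, let $x_j$ be uniform on $[-1,1]$ with probability $p$, and zero otherwise. The variable $\zeta=\langle\alpha,\mathbf x\rangle-\alpha_jx_j+n$ is symmetric and independent of $x_j$. Hence $y(\mathbf x)\operatorname{sgn}(x_j)$, with $\operatorname{sgn}0=0$, has mean zero if $\alpha_j=0$. If $|\alpha_j|\ge b$, its mean has magnitude at least $\frac p2\mathbb P(|\zeta|<b/2)$, which we now bound below by a quantity $p\gamma$.

For (a), take $p=1/d$. Then $\zeta=n$ with probability at least $1/e$, so we may take $\gamma=cb$.

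For (b), take $p=1$. Then $\zeta$ is symmetric and unimodal, and $\mathbb P(|\zeta|\le3u)\ge3/4$. So we may take $\gamma=cb/u$.

The statistic has variance at most $p$. By Bernstein's inequality, it suffices to average $O(L/(p\gamma^2))$ samples and threshold the magnitude at $p\gamma/2$. ∎

Our lower bounds use the following standard form of Fano's inequality.

**Lemma 2.** *Suppose an event $E$ determined by $(X,Y)$ has probability at most $e^{-q}$ under the product of the marginal laws. Then $\mathbb P(E)\le(I(X;Y)+\log2)/q$.*

*Proof:* Data processing applied to the indicator of $E$ gives $I(X;Y)\ge q\,\mathbb P(E)-\log2$. ∎

*Proof of Theorem 4:* We may assume $K<\infty$. Let $p=d/(100D)$. Let $V$ have independent entries, each uniform on $[-1,-\frac12]\cup[\frac12,1]$ with probability $p$ and zero otherwise. Let $J$ be an independent uniform index, and set
$$\alpha=K\mu V+\mu e_J.$$
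With probability at least $0.98$, $V_J=0$ and $V$ has fewer than $d$ nonzero entries. Then $\alpha$ is admissible, and its support together with $V$ determines $J$. By Lemma 2, given $V$ and the design, the outcomes must carry at least $0.65\log D-\log2\ge0.15\log D$ nats about $J$.

Fix a sensing vector $\mathbf x$, and put $\xi=K\mu\langle V,\mathbf x\rangle$ and $s=p\|\mathbf x\|^2\le d$. Let $\Phi$ be the normal distribution function. The information contributed by $\mathbf x$ is at most the expected divergence between the Bernoulli laws with means $\Phi(\xi+\mu x_J)$ and $\Phi(\xi)$. Since $\mu\le1$, the $\chi^2$ bound on this divergence is
$$\frac{(\Phi(\xi+\mu x_J)-\Phi(\xi))^2}{\Phi(\xi)\Phi(-\xi)}\le C\mu^2x_J^2e^{-\xi^2/4}.$$
We have $\mathbb Ex_J^2=100s/d$ and $0\le\mathbb E\cos(tV_j)\le\exp(-cp\min\{1,t^2\})$. With $g\sim N(0,1)$, and using $|x_j|\le1$,
$$\mathbb Ee^{-\xi^2/4}=\mathbb Ee^{ig\xi/\sqrt2}\le\mathbb Ee^{-cs\min\{1,K^2\mu^2g^2\}}\le e^{-cs}+\frac C{K\mu\sqrt s}.$$
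Each measurement therefore contributes at most $C(\mu^2/d+\mu/(K\sqrt d))$ nats. Summing over the measurements proves the theorem. ∎

## IV. Adaptive algorithm

We first explain the idea. As in [1], discovered coordinates are excluded from later measurements. Let $S$ be the set of remaining coordinates, and suppose $\|\alpha_S\|\le u$. To find the entries larger than $b\ll1$, we hash $S$ into about $d$ buckets, as in [11]. Probing one bucket at a time avoids masking, but it takes $b^{-2}$ probes per bucket. A constant number would do if the amplitude could be raised to $1/b$.

We write each amplified probe as a bounded vector plus a combination of $k\approx b^{-2}$ dense vectors that all buckets share. This is possible because the identity matrix has entrywise approximations of low rank (see [12]).

One round estimates the $k$ shared inner products, at a cost of about $u$ each. A second round probes the bounded parts against thresholds computed from those estimates. Adaptive thresholds were used for a different purpose in [13]. Here the model provides none, so we build them from the signal itself.

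About $d$ measurements thus reach $b\approx\sqrt{u/d}$, which reduces the norm bound from $u$ to about $\sqrt u$. To leave room for error terms, we settle for $u^{0.9}$.

### A. Amplified Measurements

Let $C_0$ be a large absolute constant, and let $C_0\le u\le\sqrt d$ and $B\le64d$. Put
$$R=\log u,\qquad b=u^{0.9}/\sqrt d,\qquad N=\lceil uR^4\rceil,$$
and let $k$ be the power of two in $[R^6/b^2,\,2R^6/b^2)$. Note that $k\ge d^{0.1}$.

Assign each $j\in S$ a uniform bucket in $\{1,\dots,B\}$ and a weight $\omega_j$ uniform on $[-1,1]$, all independently. Let $\mathbf s_a=\sum_{j\text{ in bucket }a}\omega_je_j$.

Give each bucket $a$ an independent uniform polynomial $\pi_a$ over $\mathbb F_k$ from the span of $t,t^3,\dots,t^{39}$. Define $\phi_a(t)=(-1)^{\operatorname{Tr}\pi_a(t)}$ for $t\in\mathbb F_k$. We use three properties of these dual BCH codewords.

- There are $k^{20}\ge d^2$ polynomials.
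- $\mathbb E\,\phi_a(t)\phi_a(t')=0$ for $t\ne t'$, because the linear coefficient is uniform.
- If $\pi_a\ne\pi_{a'}$, then $|\langle\phi_a,\phi_{a'}\rangle|\le38\sqrt k$. This follows from Weil's bound $|\sum_t(-1)^{\operatorname{Tr}\pi(t)}|\le(\deg\pi-1)\sqrt k$ for $\pi$ of odd degree [14, Theorem 5.38].

Let $\mathbf v_t=\sum_a\phi_a(t)\mathbf s_a$, and draw an independent reference vector $\mathbf z$ uniformly from $[-1,1]^S$. The *bucket test* consists of the following two rounds.

*First round.* Measure $\sigma=y(\mathbf z)$. Divide $[-R,R]$ into $N$ equal cells. For each $t$ and each cell, draw $\tau$ uniformly from the cell and measure $(\mathbf v_t-\tau\mathbf z)/(2R)$. Let $\hat\tau_t$ be $R/N$ times the sum of the $N$ outcomes for $t$.

*Second round.* For each bucket $a$, compute $\lambda_a=k^{-1/2}\sum_t\phi_a(t)\hat\tau_t$. If $|\lambda_a|>R$, or if another bucket has the same polynomial, declare $a$ *active*. Otherwise measure
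$$\mathbf x_a=\frac1{2R}\Big(\lambda_a\sigma\mathbf z-\frac1{\sqrt k}\sum_{a'\ne a}\langle\phi_a,\phi_{a'}\rangle\,\mathbf s_{a'}\Big)\tag{3}$$
five times, and declare $a$ active if all five outcomes agree.

The $\mathbf s_a$ have disjoint supports and $R\ge38$, so every sensing vector lies in $[-1,1]^D$. The first round uses $kN+1\le d/\sqrt u$ measurements, and the second uses at most $5B$.

### B. Testing a Bucket

Define the effective number of significant coordinates by
$$\nu=\sum_{j\in S}\min\{1,k\alpha_j^2\}\le d.$$

**Lemma 3.** *Suppose $u^{0.8}\le\|\alpha_S\|\le u$.*

*(a) If $j\in S$ and $|\alpha_j|\ge b$, the bucket of $j$ is active with probability at least $7/8$.*

*(b) Any fixed bucket is active with probability at most $3/32+\nu/B$.*

*Proof:* Let $w=\|\alpha_S\|$. Here $o(1)$ refers to $u\to\infty$, uniformly in all other parameters and in the bucket assignment. An event is *likely* if it has probability $1-o(1)$.

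The variable $\rho=\langle\alpha,\mathbf z\rangle$ is log-concave with variance $w^2/3$, so its density is $O(1/w)$. It is therefore likely that
$$wR^{-1/4}\le|\rho|\le Ru\qquad\text{and}\qquad\sigma=\operatorname{sgn}\rho.$$
Condition on such $\mathbf z$ and $\sigma$.

*The first-round estimates.* Put $f_t=\langle\alpha,\mathbf v_t\rangle$ and $F_t=|\rho|\hat\tau_t$. The outcomes for $t$ are $\operatorname{sgn}(f_t-\tau\rho+2Rn)$. Given the buckets, weights and polynomials, the $F_t$ are independent. Integrating over $\tau$ shows that $F_t$ has mean $M(f_t)$, where
$$M(f)=\mathbb E\operatorname{clip}(f+2Rn)$$
and clip denotes truncation to $[-R|\rho|,R|\rho|]$.

The map $\tau\mapsto\tau\rho$ sends each cell to an interval of length $\eta=2R|\rho|/N\le2/R^2$, and $F_t$ is $\eta/2$ times the sum of the outcomes. An interval at distance at least $i\eta$ from $f_t$ gives an outcome of variance at most $4\Phi(-i\eta/(2R))$. Summing over the intervals,
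$$\operatorname{Var}F_t\le C\eta^2(1+R/\eta)=o(1).\tag{4}$$

*The second-round measurement.* Let $a$ be the bucket in question. Write $\phi=\phi_a$, $\beta=\langle\alpha,\mathbf s_a\rangle$ and $g_t=f_t-\beta\phi(t)$. The family $(g_t)$ is independent of $\phi$, and each $g_t$ is subgaussian with variance proxy $w^2$. By (3), $\langle\alpha,\mathbf x_a\rangle=X/(2R)$, where
$$X=\frac1{\sqrt k}\sum_t\phi(t)(F_t-g_t).$$
We split $X=X_1+X_2+X_3$ according to
$$F_t-g_t=[F_t-M(f_t)]+[M(f_t)-M(g_t)]+[M(g_t)-g_t].$$

By (4), $\mathbb EX_1^2=o(1)$.

For $X_3$, the $\phi(t)$ are orthonormal and independent of $(g_t)$. Also $g_t+2Rn$ has variance proxy at most $2w^2$, and $R|\rho|\ge R^{3/4}w$. Thus
$$\mathbb EX_3^2\le\max_t\mathbb E\big(|g_t+2Rn|-R|\rho|\big)_+^2\le8w^2e^{-R^{3/2}/4}=o(1),$$
where we used $w\le e^R$.

For $X_2$, note that $M'(f)=\mathbb P(|f+2Rn|<R|\rho|)\in[0,1]$. Each term $\phi(t)[M(g_t+\beta\phi(t))-M(g_t)]$ therefore has the sign of $\beta$ and magnitude at most $|\beta|$. By Markov's inequality, it is likely that $|g_t|\le w\sqrt R$ for at least half of the $t$. For each such $t$, $M'\ge1/2$ on $[g_t-1,g_t+1]$.

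Combining the three parts, it is likely that
$$\tfrac14\sqrt k\,\min\{1,|\beta|\}-1\ \le\ |X|\ \le\ \sqrt k\,|\beta|+1.\tag{5}$$

*Part (a).* The density of $\alpha_j\omega_j$ is at most $1/(2b)$, so $|\beta|\ge b/R$ with probability at least $1-1/R$. Then (5) gives $|X|\ge R^2/4-1$. Hence it is likely that the five outcomes agree, unless the bucket is already active.

*Part (b).* Apply a union bound to the coordinates with $k\alpha_j^2\ge1$, and Chebyshev's inequality to the rest. Averaging over the bucket assignment gives $\mathbb P(\sqrt k|\beta|>1)\le\nu/B$. Outside this event, (5) gives $|X|\le2$, so five outcomes agree with probability $1/16+o(1)$.

There are two other ways to become active. The polynomial is repeated with probability at most $B/d^2=o(1)$. Finally,
$$|\rho|\lambda_a=X+k^{-1/2}\sum_t\phi(t)g_t,$$
and the last term has second moment at most $w^2$. Its magnitude is thus likely to be at most $w\sqrt R$. Together with $|X|\le2$, this gives $|\lambda_a|\le R$. Taking $C_0$ large completes the proof. ∎

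### C. One Phase

Using $d$ buckets at every step would cost an extra factor of $\log\log d$. We instead find the number of buckets by doubling. A *phase* has parameters $u$ and $B_0$, with $d/\sqrt u\le B_0\le2d$, and runs as follows.

1. In one round, draw $L$ vectors $\mathbf z$ uniformly from $[-1,1]^S$, and measure each $u^{-0.85}\mathbf z$ twice. If fewer than $3/4$ of the pairs agree, *skip* the rest of the phase.
2. For $B=B_0,2B_0,4B_0,\dots$, run $L$ independent bucket tests in parallel. Stop once at most a quarter of the $BL$ buckets are active.
3. Remove from $S$ each coordinate whose bucket was active in more than half of the last $L$ tests.

**Lemma 4.** *Suppose $C_0\le u\le\sqrt d$ and $\|\alpha_S\|\le u$. Except with negligible probability, the following hold.*

*(a) The phase removes only support coordinates and ends with $\|\alpha_S\|\le u^{0.9}$.*

*(b) If it is not skipped, it removes every $j\in S$ with $|\alpha_j|\ge b$.*

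*(c) It uses $O((B_0+\nu)L)$ measurements and $O(1+\nu/B_0)$ rounds.*

*Proof:* A pair in step 1 agrees with probability $1-o(1)$ if $\|\alpha_S\|\ge u^{0.9}$. It agrees with probability $1/2+o(1)$ if $\|\alpha_S\|\le u^{0.8}$. By Hoeffding's inequality, we may assume that a skipped phase already satisfies (a), and that Lemma 3 applies otherwise.

By Lemma 3(b) and Hoeffding's inequality over the $L$ tests, step 2 stops at the latest when $B\ge32\nu$. The last $B$ is thus at most $\max\{B_0,64\nu\}\le64d$, which gives (c).

By Lemma 3(a), for every $B$ tried, each $j$ with $|\alpha_j|\ge b$ lies in an active bucket in a majority of the tests. This gives (b), and the remaining norm is at most $b\sqrt d=u^{0.9}$.

If $\alpha_j=0$, the buckets assigned to $j$ are independent of which buckets are active. Given activity patterns that meet the stopping rule, $j$ lies in at most $L/4$ active buckets on average. By Hoeffding's inequality it is not removed. ∎

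### D. The Complete Algorithm

*Proof of Theorem 2:* If $\mu\ge1$, Lemma 1(a) with $b=1$ suffices, so assume $\mu<1$. Let
$$U=\max\{C_0,\sqrt T,\mu\sqrt d\},\qquad u_0=\min\{1,K\mu\}\sqrt d,\qquad u_{i+1}=u_i^{0.9}.$$
Let $P$ be the first index with $u_P\le U$. Since $u_0\le\kappa U$,
$$P=O\big(1+\log_+(\log\kappa/\log U)\big).$$
Starting from $S=\{1,\dots,D\}$, we perform the following steps, removing from $S$ all coordinates found.

1. Apply Lemma 1(a) with $b=1$. Now $\|\alpha_S\|\le u_0$.
2. For $i=0,\dots,P-1$, run a phase with parameters $u_i$ and $B_i=\lceil d/P+d/\sqrt{u_i}\rceil$. Now $\|\alpha_S\|\le U$.
3. Apply Lemma 1(b) with $u=U$ and $b=\max\{\mu,d^{-1/2}\}$.
4. If $\mu<d^{-1/2}$, then now $\|\alpha_S\|\le1$. Apply Lemma 1(b) with $u=1$ and $b=\mu$.

Except with negligible probability, the removed coordinates are exactly the support. Steps 1, 3 and 4 take $O(TdL)$ measurements.

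To bound the cost of step 2, let $b_i,k_i,\nu_i$ be the values of $b,k,\nu$ in phase $i$, and let $S_i$ be its initial set. Since $k_ib_{i+1}^2\le2u_i^{-0.18}\log^6u_i\le u_i^{-0.1}$,
$$\nu_i\le\#\{j\in S_i:|\alpha_j|\ge b_{i+1}\}+d\,u_i^{-0.1}.$$
Sum this over the phases that are not skipped. By Lemma 4(b), a coordinate counted in one such phase is removed by the end of the next, so it is counted at most twice. Also $\sum_{i<P}u_i^{-0.1}=O(1)$. Hence $\sum\nu_i=O(d)$ over these phases.

We also have $\sum_iB_i=O(d)$ and $B_i\ge d/P$. A skipped phase takes $2L$ measurements and one round. By Lemma 4(c), step 2 therefore takes $O(dL)$ measurements and $O(P)$ rounds. We abort if either bound is exceeded, so the budgets hold surely. ∎

## V. Lower bound on the number of rounds

The hard signal is a sum of $r+1$ independent layers of rapidly decreasing size. We show that in each round the largest unknown layer hides all the layers below it. As in [9], [10], we track mutual information from round to round.

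The difficulty is that even a little information lets a scheme choose many sensing vectors on which the masking layer cancels. Section IV does exactly this. We prove that such vectors lie close to a subspace of small dimension, so their outcomes are nearly redundant.

For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, write $\operatorname{tail}_q(M)=\sum_{j>q}\sigma_j^2$. Throughout this section, $Z\in\{0,\pm1\}^d$ has independent entries with $\mathbb P(Z_j=1)=\mathbb P(Z_j=-1)=p/2$, where $0<p\le1/2$.

### A. Measurements Near the Threshold

We use the Gaussian form of Ball's geometric Brascamp–Lieb inequality [15]. Let unit vectors $\theta_j\in\mathbb R^\ell$ and weights $c_j>0$ satisfy $\sum_jc_j\theta_j\theta_j^\top=I$. Then, for nonnegative measurable $f_j$ and $g\sim N(0,I_\ell)$,
$$\mathbb E\prod_jf_j(\langle g,\theta_j\rangle)^{c_j}\le\prod_j\big(\mathbb Ef_j(g_1)\big)^{c_j}.\tag{6}$$
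Its combination with characteristic functions in the next lemma follows [15], [16].

**Lemma 5.** *Let $U$ be an $\ell\times d$ matrix with orthonormal rows and columns of norm at most $\gamma$. For all $y\in\mathbb R^\ell$ and $s>0$,*
$$\mathbb P\big(\|UZ-y\|\le s\sqrt{2\ell}\big)\le\big(C(s+\gamma)/\sqrt p\big)^\ell.$$

*Proof:* Write the nonzero columns as $\sqrt{c_j}\,\theta_j$ with $\|\theta_j\|=1$. Then $\sum c_j\theta_j\theta_j^\top=I$ and $\sum c_j=\ell$. The probability is at most
$$e^\ell\,\mathbb Ee^{-\|UZ-y\|^2/(2s^2)}=e^\ell\,\mathbb Ee^{i\langle g,UZ-y\rangle/s}\le e^\ell\,\mathbb E\prod_jf_j(\langle g,\theta_j\rangle)^{c_j},$$
where $f_j(t)=\exp\big(-(p/c_j)(1-\cos(\sqrt{c_j}\,t/s))\big)$. Here we used $0\le\mathbb Ee^{itZ_j}\le e^{-p(1-\cos t)}$.

Modulo $2\pi$, the variable $\sqrt{c_j}\,g_1/s$ has density at most $1+s/\sqrt{c_j}$. On $[-\pi,\pi]$ we have $1-\cos t\ge2t^2/\pi^2$. Hence
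$$\mathbb Ef_j(g_1)\le C\big(1+s/\sqrt{c_j}\big)\sqrt{c_j/p}\le C(s+\gamma)/\sqrt p.$$
Now apply (6). ∎

**Lemma 6.** *Fix $A\in[-1,1]^{m\times d}$, an offset $o\in\mathbb R^m$, numbers $u,h>0$ and an even integer $q\ge2$. Let $A_{\mathcal N}$ consist of the rows indexed by*
$$\mathcal N=\{l:\ |o_l+u(AZ)_l/\sqrt d|\le h\},$$
*and put $\vartheta=(h/u+\sqrt{q/d})/\sqrt p$. Then*
$$\mathbb P\big(\operatorname{tail}_q(A_{\mathcal N})>C\vartheta^{1/3}md\big)\le e^{-q}.$$

*Proof:* We first show that every set $\mathcal I$ of $q$ rows satisfies
$$\det(A_{\mathcal I}A_{\mathcal I}^\top/d)\ \mathbb P(\mathcal I\subset\mathcal N)\le(C\vartheta^{1/3})^q.\tag{7}$$
The eigenvalues $\lambda_1\ge\dots\ge\lambda_q$ of $A_{\mathcal I}A_{\mathcal I}^\top/d$ sum to at most $q$. Let $\epsilon=\vartheta^{2/3}$. If $\lambda_{q/2}\le\epsilon$, the determinant is at most $(2\epsilon)^{q/2}$ by the arithmetic–geometric mean inequality, and (7) follows.

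Otherwise, let the rows of $U$ be the top $q/2$ right singular vectors of $A_{\mathcal I}$. Then $U=EA_{\mathcal I}$ for a matrix $E$ with $\|E\|\le(\epsilon d)^{-1/2}$. The columns of $U$ therefore have norm at most $\sqrt{q/(\epsilon d)}$. Moreover, $\mathcal I\subset\mathcal N$ implies
$$\|UZ-y\|\le\frac{h\sqrt q}{u\sqrt\epsilon}$$
for a fixed vector $y$. By Lemma 5, this has probability at most $(C\vartheta/\sqrt\epsilon)^{q/2}$. The determinant is at most one, so (7) follows again.

Next we use the identity behind volume sampling [17]. The sum of $\det(A_{\mathcal I}A_{\mathcal I}^\top)$ over all $q$-subsets $\mathcal I\subset\mathcal N$ equals the $q$th elementary symmetric polynomial $e_q$ in the squared singular values of $A_{\mathcal N}$. Expanding $q!\,e_q$ over ordered tuples of distinct indices shows that $q!\,e_q\ge\operatorname{tail}_q(A_{\mathcal N})^q$. By (7),
$$\mathbb E\big[\operatorname{tail}_q(A_{\mathcal N})^q\big]\le q!\binom mq(C\vartheta^{1/3}d)^q\le(C\vartheta^{1/3}md)^q.$$
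Markov's inequality completes the proof. ∎

### B. The Information in One Round

In this subsection, $v$ is larger than a suitable absolute constant, $\log d\le v\le d$, and $m\le vd$. The vector $W\in\mathbb R^d$ is independent of $Z$, and has independent symmetric entries bounded by $2v/\sqrt d$. It represents the lower layers.

**Lemma 7.** *Let $H$ be a random variable, and let $M$ be determined by $H$, with entries in $[-1,1]$, at most $m$ rows and $d$ columns. For each integer $q\ge1$ there is a vector $\hat w=\hat w(H,W)$, taking at most $e^{Cvq}$ values for each $H$, such that*
$$\|MW-\hat w\|^2\le1+40v^2\operatorname{tail}_q(M)/d$$
*except with probability $(I(H;W)+\log2)/q$.*

*Proof:* Write $M=M'+M''$, where $M'$ is the part belonging to the top $2q$ singular values. The vector $M'W$ lies in a ball of dimension at most $2q$ and radius $2d^3$. Let $\hat w$ be the nearest point to $M'W$ in a $\frac12$-net of this ball. The net can be chosen with at most $(1+8d^3)^{2q}\le e^{Cvq}$ points.

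For the remainder, $\|M''\|_F^2\le\operatorname{tail}_q(M)$ and $q\|M''\|^2\le\operatorname{tail}_q(M)$. The vector $W$ is centered and subgaussian with variance proxy $4v^2/d$. For a fixed matrix $M''$, the tail bound of [18] gives
$$\mathbb P\Big(\|M''W\|^2>\frac{4v^2}d\big(2\|M''\|_F^2+3q\|M''\|^2\big)\Big)\le e^{-q}.$$
Apply Lemma 2, and use $\|MW-\hat w\|^2\le\frac12+2\|M''W\|^2$. ∎

**Lemma 8.** *Let $u=v^{100}\le\sqrt d$, and suppose $I(H;Z,W)\le d/u^2$. Let $A\in[-1,1]^{m\times d}$ and $o\in\mathbb R^m$ be determined by $H$, and let*
$$Y=\operatorname{sgn}\big(o+uAZ/\sqrt d+AW+\mathbf n\big),$$
*where $\mathbf n$ is independent standard Gaussian noise. Then $I(H,Z,Y;W)\le d/v^2$.*

*Proof:* We disclose three pieces of side information, after which $Y$ is almost predictable.

*Step 1: a coarse value of $AW$.* Apply Lemma 7 to $A$ with $q=\lceil d/u\rceil$, obtaining $\hat w$. Except with probability $2/u$,
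$$\|AW-\hat w\|^2\le41v^2m.\tag{8}$$
For $H_1=(H,\hat w)$ we have $I(H_1;Z,W)\le Cvd/u$.

*Step 2: the masking layer.* Let
$$\zeta=o+\hat w+uAZ/\sqrt d,\qquad\mathcal N=\{l:|\zeta_l|\le\sqrt u\},\qquad q'=2\lceil d/\sqrt u\rceil.$$
We will apply this lemma only with $p\ge v^{-2}$, which we take as a standing assumption from here on. Then $\vartheta\le3vu^{-1/4}$ in Lemma 6. Combining that lemma with Lemma 2 for the pair $(H_1,Z)$, we get
$$\operatorname{tail}_{q'}(A_{\mathcal N})\le Cvu^{-1/12}md$$
except with probability $Cv/\sqrt u$. Let $H_2=(H_1,Z)$. Since $Z$ and $W$ are independent,
$$I(H_2;W)=I(H_1;W\mid Z)\le Cvd/u.$$

*Step 3: a fine value of $A_{\mathcal N}W$.* The matrix $A_{\mathcal N}$ is determined by $H_2$. Apply Lemma 7 to it with $q'$, obtaining $\tilde w$. Except with total probability $Cv/\sqrt u$, both (8) and
$$\|A_{\mathcal N}W-\tilde w\|^2\le1+Cv^3u^{-1/12}m\tag{9}$$
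hold. For $H_3=(H_2,\tilde w)$ we have $I(H_3;W)\le Cvd/\sqrt u$.

*Step 4: predicting $Y$.* Let $\mathsf P$ be the law of $Y$ given $(H_3,W)$. It is a product law. Define another product law $\mathsf Q$, depending only on $H_3$, as follows.

- For $l\in\mathcal N$, use the law of $Y_l$ with $(AW)_l$ replaced by $\tilde w_l$.
- For $l\notin\mathcal N$, give probability $1-1/u$ to $\operatorname{sgn}\zeta_l$.

By data processing for Gaussians, the indices in $\mathcal N$ contribute at most $\frac12\|A_{\mathcal N}W-\tilde w\|^2$ to $\mathrm{KL}(\mathsf P\|\mathsf Q)$.

For $l\notin\mathcal N$, Markov's inequality gives
$$\epsilon_l:=\mathsf P(Y_l\ne\operatorname{sgn}\zeta_l)\le\frac{(AW-\hat w)_l^2+1}u.$$
This index contributes at most its cross-entropy, which is at most $\epsilon_l\log u+2/u$. When (8) and (9) hold, it follows that
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le1+Cv^3u^{-1/12}m.$$

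To cover the exceptional event, compare $\mathsf P$ with the equal mixture of $\mathsf Q$ and the uniform law on $\{\pm1\}^m$. This gives
$$I(Y;W\mid H_3)\le\log2+\mathbb E\min\{\mathrm{KL}(\mathsf P\|\mathsf Q),\ m\log2\}\le2+Cv^3u^{-1/12}m.$$
Add $I(H_3;W)$, and use $m\le vd$ and $u^{1/12}\ge v^8$. We obtain
$$I(H,Z,Y;W)\le I(H_3,Y;W)\le Cd/v^4\le d/v^2.\qquad∎$$

### C. The Layered Signal

*Proof of Theorem 3:* Let $p=1/(2r)$, and let $Z^{(0)},\dots,Z^{(r)}$ be independent copies of $Z$. Put
$$u_i=G^{100^{r-i}},\qquad W^{(i)}=\frac1{\sqrt d}\sum_{l=i}^ru_lZ^{(l)}.$$
Let $\alpha$ equal $W^{(0)}$ on the first $d$ coordinates and zero elsewhere. The hypothesis gives $u_0\le\kappa^{1/4}$ and $r\le\log d\le G$. In particular $p\ge G^{-2}$, so the standing assumption $p\ge v^{-2}$ of Lemma 8 holds for all $v\ge G$.

Each nonzero entry of $\alpha$ has magnitude at least $G/\sqrt d\ge\mu$. It has magnitude at most $2u_0/\sqrt d\le2u_0\sqrt G\,\mu\le K\mu$. Hence $\alpha$ is admissible. Since $u_i\ge3u_{i+1}$, the vector $W^{(i)}$ determines both $Z^{(i)}$ and $W^{(i+1)}$.

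Let $H_i$ consist of the scheme's private randomness, the outcomes of its first $i$ rounds, and $Z^{(0)},\dots,Z^{(i-1)}$. We claim that
$$I(H_i;W^{(i)})\le d/u_i^2,\qquad 0\le i\le r.\tag{10}$$
For $i=0$ the left side is zero. For the inductive step, pad batch $i+1$ to $\lfloor Gd\rfloor$ measurements with zero vectors. Then apply Lemma 8 with $u=u_i$, $v=u_{i+1}$, $Z=Z^{(i)}$ and $W=W^{(i+1)}$. The offset $o$ is the contribution of the layers already disclosed. This proves (10).

Let $F$ be the set of $j\le d$ at which $Z^{(0)},\dots,Z^{(r-1)}$ all vanish. Each $j$ belongs to $F$ independently, with probability at least $1/2$. Both $F$ and the scheme's output are determined by $H_r$, and a correct output identifies $|Z^{(r)}_j|$ for every $j\in F$.

If $Z^{(r)}$ were independent of $H_r$, this would have probability at most
$$\mathbb E(1-p)^{|F|}\le e^{-pd/2}.$$
By (10) and Lemma 2, the true success probability is at most
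$$\frac{d/G^2+\log2}{pd/2}\le\frac{8r}{G^2}\le\frac8G.\qquad∎$$

When $D\ge2d$, the same proof covers signals with exactly $d$ nonzero entries. Pad $\alpha$ with entries equal to $\mu$ starting at coordinate $d+1$, and include their number in $H_0$. This adds at most $\log(d+1)\le d/u_0^2$ nats, and the padding becomes part of the known offset.

## VI. Discussion

With bounded sensing vectors and low SNR, the dependence on dynamic range observed in [1] cannot be avoided by a passive scheme. At $\mathrm{SNR}=1/d$ it cannot be avoided by any fixed number of rounds either. Formula (2) also shows where the difficulty lies. When $d\cdot\mathrm{SNR}$ is polynomially far from one in either direction, a constant number of rounds attains $O((d+\mathrm{SNR}^{-1})\log D)$.

The amplitude bound in (1) is essential. Under the weaker condition $\mathbb Ex_j^2\le1$, the design of Lemma 1(a) may be multiplied by $\sqrt d$, and one round then suffices. Theorem 1 measures the amount of feedback needed to replace this ability to concentrate energy.

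We have not tried to optimize the constants, and those in Section IV are very large. At $\mathrm{SNR}=1/d$, $K\ge d$ and $D=d^2$, our bounds place the $r$-round sample complexity at $d^{1+2^{-\Theta(r)}}$, up to logarithmic factors. The exact exponent remains open for each $r\ge2$.
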